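\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Eliminating cycle skipping through quadratic penalization and partial minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing a PDE constraint by a quadratic penalty and minimizing out the state is widely believed to suppress spurious local minima. Existing positive results essentially require a completely observed state, and with a single receiver the belief is known to be false. We prove it for the Helmholtz equation in dimension $d\le 3$, at one arbitrarily large wavenumber $k$, for smooth heterogeneous media with contrast of order one. The state has about $k^d$ degrees of freedom. We construct a weighted multiscale array of $O(k^{d-1}\log^{11}k)$ point sensors for which the reduced function has no spurious stationary point in a given finite-dimensional convex model set, simultaneously for all true media and all sources that illuminate them. A gradient method converges linearly from every starting point, and adversarial noise of level $\nu\le c/\log k$ causes an error of only $\nu/k$, up to logarithms. With the same array, the constrained formulation can have on the order of $k$ spurious local minima. The number of sensors is optimal up to logarithms, since $ck^{d-1}$ measurements do not always determine the medium.
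\end{abstract}

\section{Introduction}

We study the recovery of a coefficient $u$ from point measurements $b_i$ of a wave $y$:
\begin{equation}\label{eq:constrained}
\min_{u\in U,\;y}\ \sum_{i=1}^m w_i|y(x_i)-b_i|^2\qquad\text{subject to}\qquad A_uy=q .
\end{equation}
Here $A_u$ is the Helmholtz operator with wavenumber $k$ and squared slowness $u$, the source $q$ is known, and $w_i>0$ are weights. This is full waveform inversion at one frequency \cite{VO}. Its main difficulty is \emph{cycle skipping}. An error of order $1/k$ in $u$ shifts the predicted wave by a full period, so the objective oscillates and local methods need an extremely accurate starting point.

Van Leeuwen and Herrmann \cite{LH13,LH16} proposed to penalize the constraint and then eliminate $y$, as in variable projection \cite{GP}. The resulting method, called wavefield reconstruction inversion, minimizes the \emph{reduced function}
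\begin{equation}\label{eq:reduced}
\varphi_\lambda(u)=\min_y\Big\{\sum_{i=1}^m w_i|y(x_i)-b_i|^2+\lambda\|A_uy-q\|^2\Big\}.
\end{equation}
On numerical evidence they conjectured that this problem is less nonlinear than \eqref{eq:constrained}; see \cite[Section 1.3]{LH16}. Aravkin, Drusvyatskiy and van Leeuwen \cite{ADL} then proved, for a general class of constraints, that the Hessian of $\varphi_\lambda$ is bounded independently of $\lambda$. Their theorem shows that stationary points can be found efficiently. It leaves open the question that motivated the penalty in the first place: are these stationary points the right ones?

The known answers lie at two extremes. If the state is completely observed, the limit $\lambda\downarrow0$ is a linear least squares problem in $u$. Van Leeuwen and Yang \cite{LY} obtain a quadratic limit when the representers of the measurements span the state space. For a related functional in elasticity, Aquino and Bonnet \cite{AB} prove asymptotic positivity of the Hessian for perturbations supported in a region where the field is measured. In contrast, Symes \cite{Sym} showed that in a one-dimensional transmission problem with one receiver, the penalty method cycle-skips just as the constrained formulation does, however small $\lambda$ is. Other global guarantees concern different objectives or regimes. Examples are source extension for a homogeneous transmission problem \cite{SCM}, Carleman convexification with time-dependent data \cite{Kli}, and penalized estimation for a fixed elliptic equation in the large-sample limit \cite{Wang}. We know of no result that excludes spurious stationary points of \eqref{eq:reduced} when a vanishing fraction of a high-frequency wave is observed.

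We give such a result, with an essentially optimal number of sensors. In dimension $d\le3$ we place $O(k^{d-1}\log^{11}k)$ sensors around a random Cantor set of dimension $d-1$. Up to logarithms, this is the size of one conventional array on a hypersurface. For this array and $\lambda=1$, the negative gradient of the reduced function makes an acute angle with the direction to the true medium throughout the model set (Theorem~\ref{thm:main}). We assume neither small contrast nor any condition on the rays, so trapping, caustics and resonances are allowed.

The following heuristic guides the proof. Suppose that the weighted sensors have local density $\sigma(x)^2$, and let $\delta=u-u_*$ be the error in the medium. Where the density varies slowly, partial minimization removes the accumulated phase and leaves
\[
\varphi_1(u)\approx\int\frac{\sigma^2\delta^2}{\sigma^2+\delta^2}\,|y_*|^2 ,
\]
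where $y_*$ is the true wave. This is the Geman--McClure loss of robust statistics, applied to $\delta$. It is flat for $|\delta|\gg\sigma$, where the neglected terms take over. We therefore arrange that $\sigma\approx 2^j\sigma_0$ on a fraction $2^{-j}$ of the domain, with $\sigma_0$ slightly larger than $1/k$. Every scale then costs the same number of sensors. The sum over the scales behaves like the Huber loss $\min\{\delta^2,\sigma_0|\delta|\}$, which is nowhere flat. The work lies in justifying this picture for derivatives, uniformly over all waves and media.

Several tools are borrowed. We use the Morawetz multiplier in the manner of Perthame and Vega \cite{PV}, leverage score sampling \cite{AM,CM}, and matrix concentration \cite{Tropp}. Treating a random Cantor measure as a martingale is standard \cite{SS}, and restrictions of Laplace eigenfunctions to such sets are studied in \cite{EP}. Resolving phase ambiguities by a hierarchy of scales is also familiar from frequency continuation \cite{Bunks}. Here the hierarchy is in the array, and both the frequency and the objective stay fixed.

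Section~\ref{sec:theory} constructs the array, proves the main theorem, and derives a global complexity bound. Section~\ref{sec:ill} treats an infinite-dimensional model set and shows that neither the finite penalty nor the order $k^{d-1}$ can be dispensed with.

\section{Theory}\label{sec:theory}

We work on $\TT=\RR^d/\ZZ^d$ with $d\le 3$, and put $h=1/k$ and
\[
A_u=-h^2\Delta-u-iha .
\]
The attenuation $a(x)\ge0$ is known and may vanish. We do not need $A_u$ to be invertible. States belong to $H^2(\TT)$ and are therefore continuous. They may be vector-valued, with one component for each source. Unmarked norms and inner products are those of $L^2(\TT)$. Integration by parts gives, for real $g\in C^2$,
\begin{equation}\label{eq:energy}
\int g|h\nabla F|^2=\re\langle A_uF,gF\rangle+\int\big(ug+\tfrac12h^2\Delta g\big)|F|^2 .
\end{equation}
The commutator $[A,g]F=-h^2(2\nabla g\cdot\nabla F+F\Delta g)$ is the same for all $A_u$ and their adjoints.

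One number $M\ge2$ controls all the assumptions. We suppose that $a\le M$ and that the model set $U$ satisfies
\begin{equation}\label{eq:model}
\begin{gathered}
M^{-1}\le u\le M\ \text{ and }\ |\nabla u|\le M\ \text{ for all }u\in U,\\
U\text{ contains an $h$-net in the supremum norm with at most $k^M$ elements.}
\end{gathered}
\end{equation}
For $k\ge 3M$, the second condition holds whenever $U$ has dimension at most $M/2$. Let $V$ be the real span of $U-U$.

An \emph{experiment} consists of $u_*\in U$, $y_*\in H^2$ and $q=A_{u_*}y_*$. We call it \emph{admissible} if there is $Y\in H^2$ with
\begin{equation}\label{eq:adm}
\|Y\|=1,\qquad \|A_{u_*}Y\|\le Mh,\qquad vY=vy_*\quad\text{for all }v\in V .
\end{equation}
The first condition fixes the units of the data. The definition covers the usual case of sources at a fixed distance from the region where the medium is unknown. Indeed, take $Y=\zeta y_*$, where the cutoff $\zeta$ equals one on that region and is supported away from the sources. Then $\|A_{u_*}Y\|=\|[A,\zeta]y_*\|=O(h\|y_*\|)$ by \eqref{eq:energy}, so it suffices that $\zeta y_*$ carry a fixed fraction of the norm of $y_*$.

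The data are $b_i=y_*(x_i)+n_i$. The errors $n_i$ are arbitrary, and their level is
\[
\nu=\Big(\frac1m\sum_{i=1}^m|n_i|^2\Big)^{1/2}.
\]
We set $\varphi=\varphi_1$, since the scale of $\lambda$ is absorbed in the weights. For convex $U$, a point $u$ is \emph{stationary} if $\varphi'(u)(u'-u)\ge0$ for all $u'\in U$.

We write $X\lesssim X'$ if $X\le M^{C}X'$ with an absolute constant $C$. The construction uses three constants $C_1,C_2,C_3$. They are sufficiently large fixed powers of $M$, chosen in this order, and the constants implicit in $\lesssim$ do not depend on them. Finally, $k$ exceeds a sufficiently large fixed power of $M$.

\subsection{The sensor array}\label{sec:array}

Put
\[
L=\lceil C_1\log^3k\rceil,\qquad K=C_2\log^2k,\qquad \varepsilon=1/K,\qquad \sigma_0=KLh,\qquad \cE=\sigma_0\log k .
\]
Let $J$ be the largest integer with $2^J\sigma_0\le1/2$, and let $\rho_j=2^{-j}/L$. Then $1\le J\lesssim\log k$ and $\rho_J\ge h$.

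Divide $E_0=\TT$ into $L^d$ cubes of side $\rho_0$. To obtain $E_{j+1}$, split every cube of $E_j$ into $2^d$ equal subcubes and keep a uniformly random half of them, independently for different cubes. Thus $E_j$ consists of cubes of side $\rho_j$ and has volume $2^{-j}$. Its $\rho_j$-neighborhood in the maximum norm is
\[
E_j^+=\bigcup_{t\in\{-1,0,1\}^d}(E_j+\rho_jt).
\]
Choose smooth functions $0\le\psi_j\le1$, supported in $E_j^+$ and equal to one on the $\rho_j/2$-neighborhood of $E_j$, with $|\nabla^i\psi_j|\lesssim\rho_j^{-i}$ for $i=1,2$. Define
\[
\sigma=\sigma_0\sum_{j=0}^J2^j\psi_j,\qquad Z=\int\sigma\lesssim\cE .
\]
Observe that $\psi_{j-1}=1$ on $E_j^+$. Hence, if $j$ is the largest index with $x\in E_j^+$, then $\sigma(x)$ is within a factor of two of $2^j\sigma_0=Kh/\rho_j$. It follows that
\begin{equation}\label{eq:sigma}
h/\varepsilon\le\sigma_0\le\sigma\le1,\qquad h|\nabla\sigma|\lesssim\varepsilon\sigma^2,\qquad h^2|\nabla^2\sigma|\lesssim\varepsilon^2\sigma^3 .
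\end{equation}
Finally, draw $x_1,\dots,x_m$ independently from the density $\sigma/Z$, where
\[
m=\lceil C_3K^2\sigma_0k^d\log^2k\rceil,\qquad\text{and set}\qquad w_i=\frac{Z\sigma(x_i)}{m}.
\]
Let $\mu$ be the measure with mass $w_i$ at $x_i$. Given $\sigma$, its expectation is $\sigma^2dx$. The construction depends only on $d$, $k$ and $M$.

\subsection{What the array sees}

We first show that an approximate solution cannot concentrate in a small ball.

\begin{lemma}[Morawetz estimate]\label{lem:mor}
For $u\in U$, $F\in H^2$ and any ball $B_\rho$ of radius $\rho\ge h$,
\[
\frac1\rho\int_{B_\rho}|F|^2\lesssim T:=\|F\|^2+h^{-1}\|A_uF\|\big(\|F\|+\|A_uF\|\big).
\]
\end{lemma}
\begin{proof}
Center the balls at the origin. Let $S=\sup_{\rho\ge Rh}\rho^{-1}\int_{B_\rho}|F|^2$, where $R\ge1$ is chosen below. Radii above $1/8$ contribute at most $8\|F\|^2$, so fix $Rh\le\rho\le1/8$. Let $g$ be $(\rho^2+|x|^2)^{1/2}$ times a fixed cutoff that equals one on $B_{1/4}$ and is supported in $B_{1/3}$. Integration by parts gives
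\[
\re\big\langle A_uF+ihaF,\ \nabla g\cdot\nabla F+\tfrac12F\Delta g\big\rangle
=h^2\!\int\nabla^2g(\nabla F,\nabla\bar F)+\int\big(\tfrac12\nabla g\cdot\nabla u-\tfrac14h^2\Delta^2g\big)|F|^2 .
\]
By \eqref{eq:energy}, $\|h\nabla F\|\lesssim\|F\|+\|A_uF\|$. Since $|\nabla g|\lesssim1$ and $|\Delta g|\lesssim1/h$, the left side is $\lesssim T$. The Hessian of $g$ is positive semidefinite on $B_{1/4}$, is $\gtrsim\rho^{-1}I$ on $B_{2\rho}$, and is bounded outside $B_{1/4}$. Also $|\Delta^2g|\lesssim(\rho+|x|)^{-3}$. Summing over dyadic annuli, we obtain
\[
\frac1\rho\int_{B_{2\rho}}|h\nabla F|^2\lesssim T+(h/\rho)^2S .
\]
Now use \eqref{eq:energy} with a cutoff that equals one on $B_\rho$ and is supported in $B_{2\rho}$. Since $u\ge1/M$,
\[
\frac1\rho\int_{B_\rho}|F|^2\lesssim\frac1\rho\int_{B_{2\rho}}|h\nabla F|^2+(h/\rho)^2S+\frac{\|A_uF\|\|F\|}{\rho}\lesssim T+R^{-2}S .
\]
If $R$ is a large power of $M$, we conclude that $S\lesssim T$. Radii between $h$ and $Rh$ follow by inclusion.
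\end{proof}

The natural norms for the inner problem are
\[
\|F\|_{\alpha,u}^2=\|\sigma^{\alpha+1}F\|^2+\|\sigma^\alpha A_uF\|^2 .
\]
For fixed $k$, each is equivalent to the $H^2$ norm. Call a real function $g\in C^2$ \emph{slow of order $\beta$} if
\[
|g|\lesssim\sigma^\beta,\qquad h|\nabla g|+h^2|\Delta g|\lesssim\varepsilon\sigma^{\beta+1}.
\]
By \eqref{eq:sigma}, each fixed power $\sigma^\beta$ is slow of order $\beta$. Orders add under multiplication. We also need the standard interior estimate for $\Delta$ in dimension $d\le3$, which after rescaling reads
\begin{equation}\label{eq:interior}
|F(x)|^2\lesssim h^{-d}\int_{B(x,h)}\big(|F|^2+|A_uF|^2\big).
\end{equation}

\begin{lemma}[Commutators and point values]\label{lem:comm}
Let $u\in U$, $|\alpha|\le1/2$, and let $g$ be slow of order $\beta$. Then
\begin{gather}
\|\sigma^{\alpha-\beta}[A,g]F\|\lesssim\varepsilon\|F\|_{\alpha,u},\qquad \|gF\|_{\alpha-\beta,u}\lesssim\|F\|_{\alpha,u},\label{eq:comm}\\
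\sigma(x)|F(x)|^2\lesssim h^{-d}\|F\|_{0,u}^2\qquad\text{for all }x\in\TT.\label{eq:point}
\end{gather}
\end{lemma}
\begin{proof}
Identity \eqref{eq:energy} with the weight $\sigma^{2\alpha+2}$, together with $\sigma\le1$, gives $\|\sigma^{\alpha+1}h\nabla F\|\lesssim\|F\|_{\alpha,u}$. Both bounds in \eqref{eq:comm} follow.

For \eqref{eq:point}, put $\tau=\sigma(x)$. Since $|\nabla(1/\sigma)|\lesssim\varepsilon/h$, we have $\tau/2\le\sigma\le2\tau$ on $B(x,h/\tau)$. Let $G=\zeta F$, where $\zeta$ is a standard bump supported in this ball with $\zeta(x)=1$. The gradient bound just proved gives $\tau\|G\|+\|A_uG\|\lesssim\|F\|_{0,u}$. By Lemma~\ref{lem:mor} with $\rho=h$,
\[
\int_{B(x,h)}|G|^2\lesssim(h\tau^{-2}+\tau^{-1}+1)\|F\|_{0,u}^2\lesssim\tau^{-1}\|F\|_{0,u}^2 .
\]
Now apply \eqref{eq:interior} to $G$.
\end{proof}

The next two lemmas use the following consequence of the intrinsic matrix Bernstein inequality \cite[Theorem 7.3.1]{Tropp}. Let $X_i$ be finitely many independent positive semidefinite operators on a separable Hilbert space with $\|X_i\|\le R$. Suppose that $\bar X=\sum_i\mathbb{E}X_i$ satisfies $\|\bar X\|\le2$ and $\operatorname{tr}\bar X\le D$. Then
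\begin{equation}\label{eq:bern}
\mathbb{P}\Big\{\Big\|\sum_iX_i-\bar X\Big\|>t\Big\}\le4(D+2)e^{-t^2/(5R)},\qquad 0<t\le1 .
\end{equation}
To obtain this form, add a rank-one term to the variance bound $R\bar X$ so that its norm is $2R$. For the small $t$ excluded in \cite{Tropp}, the right side exceeds one. The passage from matrices to operators is by compression to increasing finite-dimensional subspaces. It suffices to prove both lemmas for scalar functions and then sum over the components.

Let $N_u(F)^2=\|F\|^2+h^{-2}\|A_uF\|^2$. Every wave for which this norm is moderate gives each generation of the Cantor set its fair share of energy.

\begin{lemma}[Equidistribution]\label{lem:equi}
Let $\eta$ be a fixed negative power of $M$. If $C_1$ is large enough, then with probability at least $1-1/k$,
\[
\Big|\,2^j\int_{E_j+\rho_jt}|F|^2-\|F\|^2\Big|\le\eta N_u(F)^2
\]
for all $u\in U$, $F\in H^2$, $0\le j\le J$ and $t\in\{-1,0,1\}^d$.
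\end{lemma}
\begin{proof}
Fix $u$ and a translation $\tau$. On the Hilbert space $(H^2,N_u)$, let $T_i$ represent the form $2^i\int_{E_i+\tau}|F|^2$. Then $T_0$ represents $\|F\|^2$, so $\|T_0\|\le1$. Each form is an average of point evaluations $|F(x)|^2$, so \eqref{eq:interior} gives $\operatorname{tr}T_i\lesssim k^d$.

Given $E_i$, the operator $T_{i+1}$ has mean $T_i$ and is a sum of independent terms, one for each cube of $E_i$. By Lemma~\ref{lem:mor}, each term has norm $\lesssim2^{i+1}\rho_i=2/L$. As long as $\|T_i\|\le2$, inequality \eqref{eq:bern} shows that
\[
\|T_{i+1}-T_i\|\le\eta/(3J)
\]
except with conditional probability $\lesssim k^d\exp(-c\eta^2L/J^2)$, where $c\gtrsim1$. If none of these exceptions occurs, induction gives $\|T_i-T_0\|\le\eta/3$ and $\|T_i\|\le 2$ for all $i\le J$.

Since $L/J^2\gtrsim C_1\log k$, we may take a union bound over $i$, over the $3^d(J+1)$ translations $\tau=\rho_jt$, and over the net in \eqref{eq:model}. To pass from the net to $U$, note that $N_{u'}^2\le3N_u^2$ whenever $\|u-u'\|_\infty\le h$.
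\end{proof}

\begin{lemma}[Sampling]\label{lem:samp}
If $C_3$ is large enough, then with probability at least $1-1/k$,
\[
\Big|\int F\cdot\bar G\,(d\mu-\sigma^2dx)\Big|\le\varepsilon\|F\|_{0,u'}\|G\|_{0,u}\qquad\text{for all }u,u'\in U\text{ and }F,G\in H^2 .
\]
\end{lemma}
\begin{proof}
Fix $\sigma,u,u'$. On pairs $(F,G)$ with squared norm $\|F\|_{0,u'}^2+\|G\|_{0,u}^2$, let $X_i$ represent the form $w_i|F(x_i)+G(x_i)|^2$. It has rank one, and by \eqref{eq:point} its norm is at most
\[
R\lesssim Zk^d/m\lesssim\varepsilon^2/(C_3\log k).
\]
The sum of the means represents $\|\sigma(F+G)\|^2$. It has norm at most $2$ and trace at most $mR\lesssim k^d$. Apply \eqref{eq:bern} with $t=\varepsilon/3$, and take a union bound over pairs of net points. The off-diagonal block gives the claim on the net with $\varepsilon/3$ in place of $\varepsilon$. Changing a medium by at most $h\le\sigma$ changes the squared norm by a factor of at most $3$.
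\end{proof}

From now on we assume that the conclusions of both lemmas hold, and the argument is deterministic. Applying Lemma~\ref{lem:samp} to $\sigma^{-1/2}F$ and $\sigma^{1/2}G$ and using \eqref{eq:comm}, we get
\begin{equation}\label{eq:wsamp}
\Big|\int F\cdot\bar G\,(d\mu-\sigma^2dx)\Big|\lesssim\varepsilon\|F\|_{-1/2,u'}\|G\|_{1/2,u}.
\end{equation}

\subsection{The derivative of the reduced function}

The quadratic part of the inner problem in \eqref{eq:reduced} is given by the form
\[
B_u(F,G)=\int F\cdot\bar G\,d\mu+\langle A_uF,A_uG\rangle .
\]
By Lemma~\ref{lem:samp}, $B_u(F,F)\ge\frac12\|F\|_{0,u}^2$. The inner problem therefore has a unique minimizer $y_u$, which depends smoothly on $u$ in an $L^\infty$-neighborhood of $U$. We need a weighted version of this coercivity.

\begin{lemma}[Weighted stability]\label{lem:stab}
If $|B_u(F,G)|\le\Lambda\|G\|_{1/2,u}$ for all $G\in H^2$, then $\|F\|_{-1/2,u}\lesssim\Lambda$. The same holds when $\mu$ is replaced by $\sigma^2dx$ in $B_u$.
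\end{lemma}
\begin{proof}
Take $G=F/\sigma$. By \eqref{eq:comm}, $\|G\|_{1/2,u}\lesssim\|F\|_{-1/2,u}$. Moreover,
\[
B_u(F,G)-\|F\|_{-1/2,u}^2=\int F\cdot\bar G\,(d\mu-\sigma^2dx)+\big\langle\sigma^{-1/2}A_uF,\ \sigma^{1/2}[A,\sigma^{-1}]F\big\rangle .
\]
Both terms on the right have modulus $\lesssim\varepsilon\|F\|_{-1/2,u}^2$, by \eqref{eq:wsamp} and \eqref{eq:comm}, and can be absorbed. The first is absent when $\mu$ is replaced by $\sigma^2dx$.
\end{proof}

Fix an admissible experiment and $u\in U\setminus\{u_*\}$. Abbreviate
\[
\delta=u-u_*,\qquad s=\|\delta\|_\infty,\qquad A=A_u,\qquad Q=A_{u_*}Y,\qquad\|\cdot\|_\pm=\|\cdot\|_{\pm1/2,u}.
\]
We say that $\delta$ is \emph{illuminated} if
\begin{equation}\label{eq:illum}
\|\delta\|_{C^2}\le M\|\delta y_*\| ,
\end{equation}
where the $C^2$ norm is the largest supremum norm of a derivative of order at most two. Since $A_uy_*-q=-\delta y_*$, this says that the error could be detected stably if the whole wave were known. It implies $\|\delta\|_{C^2}\le Ms$ and $\|\delta Y\|\ge s/M$.

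Suppose for now that the data are exact. Put $z=y_u-y_*$, $y=Y+z$ and $r=Ay_u-q$. By \eqref{eq:adm},
\begin{equation}\label{eq:relations}
AY=Q-\delta Y,\qquad r=Az-\delta Y=Ay-Q,\qquad \varphi'(u)v=-2\re\langle r,vy\rangle\quad(v\in V).
\end{equation}
The optimality condition of the inner problem is
\begin{equation}\label{eq:opt}
\int(y-Y)\cdot\bar G\,d\mu+\langle r,AG\rangle=0\qquad\text{for all }G\in H^2 .
\end{equation}
The next lemma makes the heuristic of the introduction precise.

\begin{lemma}[The derivative is local]\label{lem:local}
Suppose that the data are exact and $\delta$ is illuminated. Let $\theta=\sigma^2/(\sigma^2+\delta^2)$. Then
\begin{gather}
\|y\|_-+\|\sigma^{-1/2}r\|\lesssim\sqrt{\cE},\label{eq:apriori}\\
\Big|\tfrac12\varphi'(u)\delta-\int\delta^2\theta^2|Y|^2\Big|\lesssim\sqrt\varepsilon\,s\,\cE .\label{eq:local}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: a priori bounds.} Since $N_{u_*}(Y)\lesssim1$, Lemma~\ref{lem:equi} gives
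\[
\int\sigma|Y|^2\le\sigma_0\sum_{j=0}^J2^j\int_{E_j^+}|Y|^2\lesssim\cE .
\]
Together with \eqref{eq:adm} and $h\le\varepsilon\sigma_0$, this yields
\begin{equation}\label{eq:Y}
\|Y\|_{-1/2,u_*}\lesssim\sqrt\cE,\qquad \|\sigma^{-1/2}Q\|+h\|\sigma^{-1/2}Y\|\lesssim\varepsilon\sqrt\cE .
\end{equation}
Condition \eqref{eq:opt} reads $B_u(y,G)=\int Y\cdot\bar G\,d\mu+\langle Q,AG\rangle$. By \eqref{eq:wsamp} and \eqref{eq:Y}, the right side has modulus $\lesssim\sqrt\cE\|G\|_+$. Lemma~\ref{lem:stab} and $r=Ay-Q$ now give \eqref{eq:apriori}.

\emph{Step 2: comparison functions.} We compare $(y,r)$ with $(\theta Y,-\delta\theta Y)$. The function $\theta$ need not be slow near the zeros of $\delta$, so we multiply by $\chi=\delta^2/s^2$ and set
\[
e=\chi(y-\theta Y),\qquad p=\chi(r+\delta\theta Y).
\]
We claim that $\chi$ and $\chi\theta$ are slow of order $0$, and that $\chi\delta\theta$ is slow of order $1$. Each of $\chi$, $\chi\theta$ and $\chi\delta\theta/\sigma$ has the form $H(\delta,\sigma)=s^{-2}\delta^2\Theta(\delta/\sigma)$, where $\Theta(t)$ is $1$, $1/(1+t^2)$ or $t/(1+t^2)$. In all three cases $\Theta$, $t\Theta'$ and $t^2\Theta''$ are bounded. Hence $|\partial_\delta^i\partial_\sigma^jH|\lesssim s^{-i}\sigma^{-j}$ for $i+j\le2$. The claim follows from the chain rule, \eqref{eq:sigma} and $\|\delta\|_{C^2}\le Ms$.

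By \eqref{eq:relations},
\[
Ae-p=\chi(1-\theta)Q+[A,\chi]y-[A,\chi\theta]Y .
\]
We apply \eqref{eq:comm} to $y$ with the medium $u$, and to $Y$ with the medium $u_*$. With \eqref{eq:apriori} and \eqref{eq:Y}, this gives
\begin{equation}\label{eq:Aep}
\|\sigma^{-1/2}(Ae-p)\|\lesssim\varepsilon\sqrt\cE .
\end{equation}

\emph{Step 3: an equation for $e$.} Let $G\in H^2$, and write $\approx$ for equality up to an error $\lesssim\varepsilon\sqrt\cE\|G\|_+$. By \eqref{eq:comm}, \eqref{eq:opt} and \eqref{eq:wsamp}, in this order,
\[
\langle\chi r,AG\rangle\approx\langle r,A(\chi G)\rangle=-\int(y-Y)\cdot\chi\bar G\,d\mu\approx-\langle\sigma^2\chi(y-Y),G\rangle .
\]
In the last step, \eqref{eq:wsamp} is used with $u'=u$ for $y$ and with $u'=u_*$ for $Y$.

Next put $g=\chi\delta\theta$. The adjoint of $A$ is $A^*=A+2iha$, so
\[
A^*(gY)=-g\delta Y+g(Q+2ihaY)+[A,g]Y .
\]
After multiplication by $\sigma^{-3/2}$, the last two terms have norm $\lesssim\varepsilon\sqrt\cE$, by \eqref{eq:Y} and \eqref{eq:comm}. Since $\delta^2\theta=\sigma^2(1-\theta)$, we find
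\[
\langle gY,AG\rangle\approx-\langle\sigma^2\chi(1-\theta)Y,G\rangle .
\]
Adding the two relations gives $\langle p,AG\rangle\approx-\langle\sigma^2e,G\rangle$. By \eqref{eq:Aep}, therefore, $\langle Ae,AG\rangle+\langle\sigma^2e,G\rangle\approx0$. Lemma~\ref{lem:stab} and \eqref{eq:Aep} yield
\begin{equation}\label{eq:ep}
\|\sigma^{1/2}e\|+\|\sigma^{-1/2}p\|\lesssim\varepsilon\sqrt\cE .
\end{equation}

\emph{Step 4: conclusion.} For every $F$ we have $\|\delta F\|^2\le s^2\|\chi F\|\|F\|$. Hence \eqref{eq:apriori}, \eqref{eq:Y}, \eqref{eq:ep} and $|\delta\theta|\le\sigma$ imply
\[
\|\sigma^{1/2}\delta(y-\theta Y)\|+\|\sigma^{-1/2}\delta(r+\delta\theta Y)\|\lesssim s\sqrt{\varepsilon\cE}.
\]
Finally,
\[
-\langle r,\delta y\rangle-\int\delta^2\theta^2|Y|^2=-\langle\delta(r+\delta\theta Y),y\rangle+\langle\delta\theta Y,\delta(y-\theta Y)\rangle ,
\]
and the Cauchy--Schwarz inequality with the weights $\sigma^{\mp1/2}$ proves \eqref{eq:local}.
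\end{proof}

We arrive at the main result.

\begin{theorem}[No spurious stationary points]\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Let $C=M^\kappa$ and $k\ge C$, let $0\le a\le M$, and let $U$ satisfy \eqref{eq:model}. The array of Section~\ref{sec:array} has
\[
m\le Ck^{d-1}\log^{11}k
\]
sensors. With probability at least $1-2/k$, the following holds simultaneously for all admissible experiments and all data with $\nu\le1/(C\log k)$. If $u\in U$, if $\delta=u-u_*$ is illuminated, and if
\[
\|\delta\|_\infty>\varrho:=C\,\frac{\nu\log^6k}{k},
\]
then
\begin{equation}\label{eq:angle}
\varphi'(u)\delta>0\qquad\text{and}\qquad \frac{\varphi'(u)\delta}{\|\delta\|_\infty}\ge\frac1{C\log k}\ \sup_{0\ne v\in V}\frac{|\varphi'(u)v|}{\|v\|_\infty}.
\end{equation}
In particular, if $U$ is convex, every element of $V$ is illuminated and the data are exact, then $u_*$ is the only stationary point of $\varphi$ on $U$.
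\end{theorem}
\begin{proof}
The bound on $m$ follows from its definition. We first show that, for exact data,
\begin{equation}\label{eq:two}
\varphi'(u)\delta\gtrsim s\min\{s,\sigma_0\},\qquad|\varphi'(u)v|\lesssim\|v\|_\infty\min\{s,\sigma_0\}\log k .
\end{equation}
By \eqref{eq:energy}, $\|h\nabla Y\|\lesssim1$, and so $\|[A,\delta]Y\|\lesssim hs$. Consequently
\begin{equation}\label{eq:dY}
N_{u_*}(\delta Y)\lesssim s,\qquad\|A^*(\delta Y)\|\lesssim s(h+s).
\end{equation}

\emph{Small errors.} Suppose that $s\le c_0\sigma_0$, where $c_0\le1$ is chosen next. Condition \eqref{eq:opt} with $G=z$ gives $B_u(z,z)=\langle\delta Y,Az\rangle$, so $\|z\|_{0,u}\le2s$. Hence $\|z\|\le2s/\sigma_0$ and $\|r\|\le3s$. By \eqref{eq:relations},
\[
\tfrac12\varphi'(u)\delta=\|\delta Y\|^2-\re\langle z,A^*(\delta Y)\rangle-\re\langle r,\delta z\rangle .
\]
The first term is at least $s^2/M^2$. The others have modulus $\lesssim s^2(h+s)/\sigma_0\le s^2(\varepsilon+c_0)$. Fixing $c_0$ as a sufficiently negative power of $M$, we obtain $\varphi'(u)\delta\gtrsim s^2$ for large $C_2$. Also $|\varphi'(u)v|\le2\|r\|\|v\|_\infty(1+\|z\|)\lesssim s\|v\|_\infty$.

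\emph{Large errors.} Suppose that $c_0\sigma_0<s\le M$. Let $j\le J$ be the largest index with $2^j\sigma_0\le s/c_0$. Then $2^j\sigma_0\gtrsim s$, by maximality if $j<J$ and because $2^J\sigma_0>1/4$ otherwise. On $E_j$ we thus have $\sigma\gtrsim|\delta|$, and so $\theta\gtrsim1$. By \eqref{eq:dY} and $\|\delta Y\|\ge s/M$, we can fix $\eta$ in Lemma~\ref{lem:equi} so that $\eta N_{u_*}(\delta Y)^2\le\frac12\|\delta Y\|^2$. This choice depends only on $M$, and it determines $C_1$. Lemma~\ref{lem:equi} then gives
\[
\int\delta^2\theta^2|Y|^2\gtrsim\int_{E_j}|\delta Y|^2\ge2^{-j-1}\|\delta Y\|^2\gtrsim s\sigma_0 .
\]
The error in \eqref{eq:local} is $\lesssim\sqrt\varepsilon\,s\,\cE=C_2^{-1/2}s\sigma_0$. For large $C_2$ we conclude that $\varphi'(u)\delta\gtrsim s\sigma_0$. Moreover, \eqref{eq:apriori} gives $|\varphi'(u)v|\lesssim\cE\|v\|_\infty$. This proves \eqref{eq:two}.

\emph{Noise.} By linearity, the noise adds to $y$ a function $z_1$, and adds $Az_1$ to $r$, where $B_u(z_1,G)=\sum_iw_in_i\cdot\bar G(x_i)$. Since $w_i/\sigma(x_i)=Z/m$, Lemma~\ref{lem:samp} and \eqref{eq:comm} give
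\[
|B_u(z_1,G)|\le\nu\sqrt Z\Big(\int\sigma|G|^2d\mu\Big)^{1/2}\lesssim\nu\sqrt\cE\,\|G\|_+ .
\]
Thus $\|z_1\|_-\lesssim\nu\sqrt\cE$ by Lemma~\ref{lem:stab}. By \eqref{eq:apriori} and $\nu\le1$, the derivative $-2\re\langle r,vy\rangle$ changes by $\lesssim\nu\cE\|v\|_\infty$. Recall that $\cE\le2C_1C_2k^{-1}\log^6k$. If $\kappa$ is large, the hypotheses on $\nu$ and $s$ make $\nu\cE$ so small a multiple of $\min\{s,\sigma_0\}$ that both bounds in \eqref{eq:two} persist. They imply \eqref{eq:angle}.

For the last statement, a stationary point satisfies $\varphi'(u)\delta\le0$, while $u_*$ is stationary because $\varphi(u_*)=0$.
\end{proof}

\subsection{Global complexity}

Inequality \eqref{eq:angle} bounds the angle between the gradient and the error. The step size rule of Goffin \cite{Goffin} converts such a bound into a linear rate. For finite-dimensional $V$, let $\nabla\varphi(u)\in V$ be the $L^2$ gradient and let $P_U$ be the $L^2$ projection onto $U$. Consider the iteration
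\begin{equation}\label{eq:alg}
u_{t+1}=P_U\Big(u_t-\frac{\gamma R_t}{2}\,\frac{\nabla\varphi(u_t)}{\|\nabla\varphi(u_t)\|}\Big),\qquad R_t=M(1-\gamma^2/2)^{t/2},
\end{equation}
with $u_{t+1}=u_t$ if the gradient vanishes.

\begin{corollary}[Convergence from any starting point]\label{cor:alg}
In the setting of Theorem~\ref{thm:main}, let $U$ be compact, convex and finite-dimensional, and let every element of $V$ be illuminated. Set $\gamma=1/(C'\log k)$, where $C'$ is a sufficiently large fixed power of $M$. Then for every $u_0\in U$,
\[
\|u_t-u_*\|\le\max\{R_t,\,2\varrho\}\qquad\text{for all }t\ge0 .
\]
For fixed $M$, an accuracy $\tau\in[2\varrho,1/2]$ is thus reached after $O(\log^2k\,\log(1/\tau))$ partial minimizations.
\end{corollary}
\begin{proof}
Every $v\in V$ satisfies $|\nabla v|\lesssim\|v\|_\infty$, so $\|v\|\le\|v\|_\infty\lesssim\|v\|$. Put $s_t=\|u_t-u_*\|$. If $s_t>\varrho$, then \eqref{eq:angle} gives $\langle\nabla\varphi(u_t),u_t-u_*\rangle\ge\gamma s_t\|\nabla\varphi(u_t)\|>0$. Since $P_U$ is nonexpansive,
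\[
s_{t+1}^2\le s_t^2-\gamma^2R_ts_t+\gamma^2R_t^2/4 .
\]
We argue by induction, starting from $s_0\le M$ and using $\gamma\le1/2$. If $\varrho<s_t\le R_t$, the right side is convex in $s_t$ and is at most $R_{t+1}^2$ at both $0$ and $R_t$. If $s_t>\max\{\varrho,R_t\}$, then $s_{t+1}\le s_t\le2\varrho$. If $s_t\le\varrho$, then $s_{t+1}\le\varrho+R_t/4\le\max\{2\varrho,R_{t+1}\}$.
\end{proof}

The factor $1/k$ in $\varrho$ is the precision that one expects from measuring phase across the whole domain. Up to logarithms, the relaxation keeps this precision.

\section{Illustrations}\label{sec:ill}

We now apply the theory to an infinite-dimensional model set, and then give two examples that show what it requires. All three results are analytic.

\subsection{Smooth media without a parametrization}

The constants in Theorem~\ref{thm:main} are polynomial in $M$, so $M$ may grow with $k$. Fix $B\ge2$ and a region $\Omega\subset\TT$, and consider the convex set
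\[
U_n=\{u:\ \|u\|_{H^n}\le B,\ \ u\ge1/B,\ \ u=1\text{ outside }\Omega\}.
\]

\begin{corollary}[Infinite-dimensional models]\label{cor:smooth}
For every $\beta\in(0,1)$ and $N\ge1$ there is $n$ such that, for all large $k$, some array of at most $k^{d-1+\beta}$ sensors has the following property. Suppose that an experiment satisfies \eqref{eq:adm} with constant $B$, that $|y_*|\ge1/B$ on $\Omega$, and that the data are exact. Then every stationary point of $\varphi$ on $U_n$ satisfies $\|u-u_*\|\le k^{-N}$.
\end{corollary}
\begin{proof}
Take $M=k^{\beta/(2\kappa)}$. Then $k\ge M^\kappa$, and $m\le k^{d-1+\beta}$ for large $k$. Truncating Fourier series at frequency $O(k^{1/(n-2)})$ shows that $U_n$ has an $h$-net whose size has logarithm $O(k^{d/(n-2)}\log k)$. Thus \eqref{eq:model} holds if $n$ and then $k$ are large. If $\|\delta\|>k^{-N}$, Sobolev embedding and interpolation give
\[
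\|\delta\|_{C^2}=O(\|\delta\|_{H^4})=O(\|\delta\|^{1-4/n})=O(k^{4N/n}\|\delta y_*\|).
\]
So $\delta$ is illuminated if $n$ and then $k$ are large, and Theorem~\ref{thm:main} shows that $u$ is not stationary.
\end{proof}

\subsection{Transmission through a layer}

One might suspect that the array alone removes the local minima. The next example shows that the finite penalty is needed. Write $\varphi_\infty(u)=\int|A_u^{-1}q-y_*|^2d\mu$ for the objective of \eqref{eq:constrained} with exact data.

\begin{theorem}[The constrained formulation cycle-skips]\label{thm:skip}
Let $a=1$. There are absolute constants $M$ and $c>0$, a segment $U$, and for each large $k$ a single-source experiment satisfying the hypotheses of Corollary~\ref{cor:alg}, with the following property. For exact data on the array of Section~\ref{sec:array}, with probability tending to one as $k\to\infty$, the function $\varphi_1$ has exactly one stationary point on $U$, while $\varphi_\infty$ has at least $ck$ local minimizers. So does $\varphi_\lambda$ for all sufficiently large $\lambda$.
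\end{theorem}
\begin{proof}
All media and waves below depend only on the first coordinate, denoted by $x\in[0,1]$. Let $\eta<1/4$ be a small absolute constant, to be fixed at the end. Let $0\le v\le1$ be a nonzero smooth function supported in $[\frac12,\frac12+\eta]$. Take $U=\{u_t=1+tv:0\le t\le1\}$ and $u_*=u_0$. Define
\[
W_t(x)=u_t(x)^{-1/4}\exp\int_0^x\Big(ik\sqrt{u_t}-\frac1{2\sqrt{u_t}}\Big),\qquad\omega_t=W_t(1).
\]
Direct differentiation gives $A_{u_t}W_t=O(h^2)$, and $|\omega_t|\le e^{-1/3}$. Let $0\le\zeta\le1$ be smooth, zero near $0$, and one on $[\frac14,1]$. Set
\[
q=[A,\zeta]W_0,\qquad \tilde y_t=\Big(\zeta+\frac{\omega_t}{1-\omega_t}\Big)W_t,\qquad y_t=A_{u_t}^{-1}q .
\]
The function $\tilde y_t$ is smooth and periodic, and $A_{u_t}\tilde y_t=q+O(h^2)$. Since $a=1$, we have $\|A_{u_t}^{-1}\|\le k$. Hence $y_t-\tilde y_t$ and $h^2(y_t-\tilde y_t)''$ are $O(h)$ in $L^2$. The one-dimensional Sobolev inequality gives $\|y_t-\tilde y_t\|_\infty=O(\sqrt h)$. Moreover $\|q\|=O(h)$, while $\|y_0\|$ and $\|vy_0\|$ are bounded above and below. After a harmless rescaling, the experiment is therefore admissible with $Y=y_0$, and $v$ is illuminated. Theorem~\ref{thm:main} gives the statement about $\varphi_1$.

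The phase delay $D(t)=k\int_0^1(\sqrt{u_t}-1)$ increases from $0$ to a positive multiple of $k$. Before the layer $W_t=W_0$, and behind it $W_t=e^{iD(t)}(1+O(\eta))W_0$. The constants in $O(\eta)$ and $O(1)$ here and below are independent of $\eta$, $v$ and $M$. If $D(t)$ is an even multiple of $\pi$, then $\tilde y_t-\tilde y_0$ is $O(\eta)$ outside the layer and $O(1)$ inside. If $D(t)$ is an odd multiple of $\pi$, then on $[\frac34,1]$
\[
|\tilde y_t-\tilde y_0|=\Big|\frac{2W_0}{1-\omega_0^2}\Big|+O(\eta)\ge\frac12 .
\]

It remains to weigh these regions. We have $\sigma>1/4$ on $E_J$, and $\sigma^2\le4\sigma_0^2\sum_j4^j\mathbf 1_{E_j^+}$. So the integral of $\sigma^2$ over each of the $L^d$ initial cubes lies between two absolute multiples of $\sigma_0L^{-d}$. For a slab $S$ of fixed width and large $k$, the mean of $\mu(S)$ given $\sigma$ is thus comparable to $\sigma_0|S|$. Its variance is at most $Z/m=o(\sigma_0)$ times its mean. By Chebyshev's inequality, with probability tending to one, $\mu(S)$ is comparable to $\sigma_0|S|$ for the layer, for the slab $\frac34\le x\le1$, and for $\TT$.

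Consequently $\varphi_\infty(u_t)=O(\eta)\sigma_0$ at the even multiples, and $\varphi_\infty(u_t)\ge c'\sigma_0$ at the odd multiples, with $c'>0$ absolute. For small $\eta$ there is then a local minimizer between any two consecutive odd multiples. Finally, $\varphi_\lambda$ is continuous and converges pointwise to $\varphi_\infty$, so the same finitely many strict inequalities hold for large $\lambda$.
\end{proof}

\subsection{Too few sensors}

With substantially fewer measurements, no objective can succeed for all the experiments covered by Corollary~\ref{cor:alg}. This is so even for homogeneous media and arbitrary linear sensors.

\begin{theorem}[The number of sensors is nearly optimal]\label{thm:lower}
Let $a=1$, and let $U$ consist of the constants in $[1,2]$. There is an absolute $c>0$ such that, for each large $k$, some $u_*\in U$ has the following property. Let $P\colon H^2\to\mathbb{C}^m$ be linear, and let $u_1,\dots,u_n\in U$ with $nm<ck^{d-1}$. Then there is a single-source experiment, admissible and illuminating all of $V$ with $M=2$, for which
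\[
PA_{u_i}^{-1}q=Py_*\qquad(i=1,\dots,n).
\]
In particular, with exact data every $u_i$ is a global minimizer of the reduced function, for all weights and all $\lambda$.
\end{theorem}
\begin{proof}
At least a constant multiple of $k^d$ vectors $\xi\in\ZZ^d$ satisfy $|2\pi h\xi|^2\in[1,2]$. By the pigeonhole principle, there is $u_*\in[1,2]$ such that at least $ck^{d-1}$ of them satisfy $\big||2\pi h\xi|^2-u_*\big|\le h$. Let $X$ be the span of the corresponding modes $e^{2\pi i\xi\cdot x}$. Every unit vector $Y\in X$ satisfies $\|A_{u_*}Y\|\le2h$ and illuminates the constants. The conditions $P(A_{u_i}^{-1}A_{u_*}Y-Y)=0$ are $nm<\dim X$ homogeneous linear equations. Choose a unit solution, and put $y_*=Y$ and $q=A_{u_*}Y$.
\end{proof}

\section{Conclusions}

Partial minimization was known to make the quadratic penalty well conditioned \cite{ADL}. For the Helmholtz equation we have shown that it can also remove every spurious stationary point, using a vanishing fraction of the state. More precisely:
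\begin{enumerate}
\item One array of $k^{d-1}$ sensors, up to logarithms, serves all media in a fixed model set and all admissible sources that illuminate it. In this worst-case sense, a benign landscape costs essentially no more measurements than identifiability does.
\item A gradient method recovers the medium from any starting point with polylogarithmically many partial minimizations. Its error is $\nu/k$, up to logarithms.
\item The finite penalty is essential. On the same data, the constrained formulation can have on the order of $k$ local minima.
\end{enumerate}

The results are asymptotic in $k$. We have not optimized the powers of the logarithm or run numerical experiments, and Corollary~\ref{cor:alg} counts inner least squares problems without estimating their cost. The sensors are weighted and lie inside the medium, and their finest clusters resolve the wavelength. The theorems therefore say nothing positive about purely exterior acquisition, where the example of \cite{Sym} remains an obstacle.

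\end{document}
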